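\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\title{Predicting Label Differences with Near-Optimal Error on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the many-group model of Mitzenmacher and Tsourakakis, a query returns the difference of two labels up to a bounded error. We take the labels to be real and ask how well one difference can be predicted from one query per edge of a given network. For Gaussian noise the answer is the effective resistance. For bounded noise this can be wrong by a polynomial factor.

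We answer the question for every network and every log-concave noise law. The optimal mean squared error is the effective resistance of a self-consistent electrical network, in which the leverage score of each edge equals the squared Hellinger distance between the noise and its shift by that edge's own uncertainty. The formula is correct up to one logarithmic factor on each side, with universal constants. For uniform noise we remove the logarithm from the upper bound and show that it is needed in the lower bound. For a family of bounded laws with infinite Fisher information we remove both. The bounds hold for linear regression with an arbitrary design matrix.
\end{abstract}

\section{Introduction}

Mitzenmacher and Tsourakakis \cite{MT} predict the relation between two vertices by combining noisy answers along many paths. In their second model each vertex $x$ has a label $g(x)$ modulo $k$, and a query $(x,y)$ returns $g(x)-g(y)$ with an error of at most one. They analyze a random query graph. Their method raises a more general question: on a \emph{given} network, how much do all the paths between $u$ and $v$ together reveal about $g(u)-g(v)$?

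We study this question for a continuum of groups. The best unbiased linear combination of path sums is the least squares estimate, whose variance is the noise variance times the effective resistance $R(u,v)$ \cite{KEES,BH}. If the noise has finite Fisher information, the Cram\'er--Rao bound shows that this has the right order. Bounded errors can behave very differently. With uniform noise, $m$ parallel edges give mean squared error of order $1/m^2$, while $m$ edges in series give order $m$. No fixed resistance per edge explains both.

\spara{Model I.} Let $G$ be a connected multigraph with $n\ge2$ vertices, $m$ oriented edges and no loops. Each vertex $x$ has an unknown label $g(x)\in\R$. For each edge $e=(x,y)$ we observe
\[ Y_e=g(x)-g(y)+\xi_e . \]
The $\xi_e$ are independent, with a known log-concave density $f$. This includes uniform, exponential, Gaussian and truncated Gaussian noise. The optimal error is
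\[ \Err(u,v)=\inf_T\sup_g\ \E\big(T(Y)-(g(u)-g(v))\big)^2 . \]

\spara{Main result.} Write
\[ h(t)=\int\big(\sqrt{f(x)}-\sqrt{f(x-t)}\big)^2dx \]
for the squared Hellinger distance between the noise and its shift by $t$. Given resistances $r_e>0$, let $R_r$ denote effective resistance, and let $R_r(e)$ be its value between the ends of $e$. We call $r$ \emph{self-consistent} if
\begin{equation}\label{eq:self}
\frac{R_r(e)}{r_e}=h\Big(\sqrt{R_r(e)}\Big)\qquad\text{for every edge } e .
\end{equation}
The left side is the leverage score of $e$.

\begin{theorem}\label{thm:main}
Equation \eqref{eq:self} has a unique solution $r$. Put $\rho(u,v)=R_r(u,v)$. There are universal constants $c,C>0$ such that, for every network, every log-concave noise density and all vertices $u,v$,
\[ \frac{c}{\log(2n)}\,\rho(u,v)\ \le\ \Err(u,v)\ \le\ C\log(2m)\,\rho(u,v). \]
\end{theorem}

For two vertices joined by $m$ edges, \eqref{eq:self} reads $m\,h(\sqrt\rho)=1$. This is Le Cam's classical rate for one location parameter \cite{LC}. Theorem~\ref{thm:main} extends it to any number of parameters and any pattern of measurements.

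\spara{Model II.} We obtain sharper results for the bounded errors with density
\[ f_\alpha(x)\propto(1-x^2)^{\alpha-1},\qquad |x|<1,\qquad 1\le\alpha<2 . \]
The case $\alpha=1$ is the uniform law and $\alpha=3/2$ is the semicircle law. All these laws have infinite Fisher information.

\begin{theorem}\label{thm:bounded}
The following hold on every network.
\begin{enumerate}
\item[(i)] If $\alpha=1$, then $\Err(u,v)\le256\,\rho(u,v)$.
\item[(ii)] If $1<\alpha<2$, then $c_\alpha\,\rho(u,v)\le\Err(u,v)\le C_\alpha\,\rho(u,v)$, with positive constants that depend only on $\alpha$.
\end{enumerate}
Moreover, for $\alpha=1$ the two hubs of $K_{2,n-2}$ satisfy $\Err=O(\rho/\log n)$. So the lower bound of Theorem~\ref{thm:main} cannot be improved.
\end{theorem}

For uniform noise, \eqref{eq:self} is simply $r_e=\sqrt{R_r(e)}$. On an edge-transitive graph this gives $\rho=\frac{n-1}{m}R$, so least squares loses at least the order of the average degree. We also give planar graphs on which it loses a factor of order $n^{1/3}$.

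The lower bounds concern real labels. Part (i) also applies, after rescaling, to integer labels with errors uniform on consecutive integers: add independent uniform noise on $[-\frac12,\frac12]$ to each answer.

\spara{Roadmap.} Section~\ref{sec:prelim} fixes notation and states the results we quote. Section~\ref{sec:method} gives the estimators and the proofs. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} lists what remains open.

\section{Theoretical Preliminaries}\label{sec:prelim}

We work with a general linear model. Let $a_1,\dots,a_m$ be nonzero vectors that span $\R^d$, and let $A$ have these rows. We observe $Y=A\theta+\xi$, and $\Err(b)$ is the minimax mean squared error for $\ip b\theta$. A network is the case $d=n-1$, with one label fixed to zero. Given $r_1,\dots,r_m>0$, put
\[ M=\sum_i\frac{a_ia_i^\top}{r_i},\qquad \sigma_i^2=a_i^\top M^{-1}a_i,\qquad \tau_i=\frac{\sigma_i^2}{r_i}. \]
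Always $\tau_i\le1$ and $\sum_i\tau_i=d$. Equation \eqref{eq:self} becomes $\tau_i=h(\sigma_i)$, and $\rho(b)=b^\top M^{-1}b$. After a linear change of coordinates we may assume $M=I$. Then $z_i=a_i/\sigma_i$ is a unit vector, and
\begin{equation}\label{eq:frame}
\sum_i\tau_iz_iz_i^\top=I,\qquad \rho(b)=|b|^2 .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They are universal unless we say otherwise.

\begin{theorem}[Log-concave densities, see \cite{LV}]\label{thm:lc}
Marginals, convolutions and distribution functions of log-concave densities are log-concave. If $\xi\in\R$ is log-concave with variance $s^2$, then its density is at most $1/s$, and $\Pr[|\xi-\E\xi|>ts]\le e^{1-t}$.
\end{theorem}

\begin{theorem}[Brascamp--Lieb \cite{BL}]\label{thm:bl}
Let $\pi\propto e^{-U}$ on an open convex set, with $U$ convex. Suppose that $\nabla^2U\succeq H$ in the sense of distributions, where $H(\eta)$ is continuous and positive definite. Then $\Var_\pi\ip b\eta\le\E_\pi\, b^\top H(\eta)^{-1}b$.
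\end{theorem}

\begin{theorem}[Van Trees inequality, see \cite{GL}]\label{thm:vt}
Let the $\xi_i$ be independent, with absolutely continuous densities of finite Fisher information $I_i$. If $\theta\sim N(0,L^2I)$, then every estimator of $\ip b\theta$ has mean squared error at least $b^\top(L^{-2}I+\sum_iI_ia_ia_i^\top)^{-1}b$.
\end{theorem}

\begin{theorem}[Matrix Laplace bound, rank-one case of {\cite[Theorem 3.6]{Tropp}}]\label{thm:tropp}
Let $z_i$ be unit vectors and let $Z_i\ge0$ be independent. Then
\[ \Pr\Big[\lambda_{\min}\Big(\sum_iZ_iz_iz_i^\top\Big)\le s\Big]\le e^{s}\,\mathrm{tr}\exp\Big(\sum_i\log(\E e^{-Z_i})\,z_iz_i^\top\Big). \]
\end{theorem}

\begin{theorem}[Marcus--Spielman--Srivastava \cite{MSS}]\label{thm:mss}
If $\sum_iy_iy_i^\top\preceq I$ and $|y_i|^2\le\delta$ for all $i$, then the indices can be split into $S_1,S_2$ so that $\sum_{i\in S_j}y_iy_i^\top\preceq(2^{-1/2}+\sqrt\delta)^2I$ for $j=1,2$.
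\end{theorem}

The last result is usually stated with $\sum_iy_iy_i^\top=I$. Adding short vectors gives the form above.

\section{Proposed Method}\label{sec:method}

Our estimator is the mean of the normalized likelihood, known as Pitman's estimator (Algorithm~\ref{alg:mean}). For uniform noise it is the centroid of the polytope of labelings that are consistent with all answers. Since the likelihood is log-concave, it can be approximated by the sampling algorithms of \cite{LV}. The analysis has four steps.

\begin{enumerate}
\item We tell the estimator roughly which quantile each error lies in. This makes the noise smooth, and bounds $\Err$ from below by an expected effective resistance with independent random resistances.
\item We compare that expectation with $\rho$, using a test vector that is projected away from the stiff edges, the stiffest last.
\item For the upper bound we add Gaussian noise to each answer, at a scale read off from \eqref{eq:self}. The log-likelihood is then curved in every direction with high probability.
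\item In Model II we show that an error bound implies a better one, so that no logarithm is lost.
\end{enumerate}

\begin{algorithm}[h]
\caption{\label{alg:mean}Likelihood-Mean$(Y)$}
\begin{algorithmic}
\STATE Let $\pi_Y$ be the probability density on $\R^d$ with $\pi_Y(\eta)\propto\prod_if(Y_i-\ip{a_i}\eta)$
\RETURN $\hat\theta(Y)=\int\eta\,\pi_Y(\eta)\,d\eta$
\end{algorithmic}
\end{algorithm}

An estimator $T$ of $\theta$ is \emph{equivariant} if $T(Y+A\eta)=T(Y)+\eta$. Clearly $\hat\theta$ is. The first claim is classical. It also holds when the noise density depends on $i$.

\begin{claim}\label{cl:resample}
If $\eta$ is drawn from $\pi_Y$, then $Y-A\eta$ has the same law as $\xi$. For every $\theta$ we have $\E\ip b{\hat\theta-\theta}^2=\E\,\Var_{\pi_Y}\ip b\eta$, and no equivariant estimator does better.
\end{claim}

\begin{proof}
Write $\xi=\xi^\perp+Ay$, with $\xi^\perp$ orthogonal to the range of $A$. Given $\xi^\perp$, the density of $y$ is proportional to $\prod_if(\xi_i^\perp+\ip{a_i}y)$. Given $Y$, the vector $\theta+y-\eta$ has this same density, and $Y-A\eta=\xi^\perp+A(\theta+y-\eta)$. This proves the first assertion. If $T$ is equivariant, then $T(Y)-\theta=T(\xi)$ has the law of $T(Y-A\eta)=T(Y)-\eta$. The rest follows, because the mean minimizes squared error.
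\end{proof}

\begin{claim}\label{cl:h}
The function $h$ is continuous and nondecreasing on $[0,\infty)$. It tends to $2$, and it is strictly increasing while $h<2$. Moreover:
\begin{enumerate}
\item[(a)] $h(\lambda t)\le(1+\lambda)^2h(t)$ for $\lambda\ge0$.
\item[(b)] If $\lambda\ge1$ and $\lambda h(t)\le2$, then $h(\lambda t)\ge\lambda h(t)/2$.
\item[(c)] If $h(\sigma)\le1$ and $0<x\le1$, then $h(x\sigma)\le2x\,h(\sigma)$.
\item[(d)] If $\Var\,\xi=1$, then $h(t)\le2t$ for all $t\ge0$, and $h(t)>1$ for $t>8$.
\end{enumerate}
\end{claim}

\begin{proof}
The affinity $1-h(t)/2=\int\sqrt{f(x)f(x-t)}\,dx$ is continuous, even and log-concave in $t$. It equals $1$ only at $t=0$, and it tends to $0$. This gives the first assertions. It also gives, for $\lambda\ge1$,
\[ h(\lambda t)\ge2-2(1-h(t)/2)^\lambda\ge2\big(1-e^{-\lambda h(t)/2}\big). \]
Part (b) follows. For (c), take $t=x\sigma$ and $\lambda=1/x$. The display and $h(\sigma)\le1$ force $\lambda h(t)\le2$, so (b) applies. Part (a) holds because $\sqrt h$ is subadditive and monotone. For (d), unimodality gives $h(t)\le\int|f(x)-f(x-t)|\,dx\le2t\max f\le2t$. Finally, split the affinity at $x=\E\xi+t/2$. The Cauchy--Schwarz and Chebyshev inequalities bound it by $4/t$.
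\end{proof}

\begin{lemma}\label{lem:exist}
Self-consistent resistances exist and are unique.
\end{lemma}

\begin{proof}
Let $\Psi(y)=\int_0^yh(\sqrt s)\,ds/s$, which is finite by Claim~\ref{cl:h}(c). For $S\succ0$ put
\[ \mathcal F(S)=\sum_i\Psi(a_i^\top Sa_i)-\log\det S . \]
The critical points of $\mathcal F$ are exactly the matrices $M^{-1}$ of self-consistent resistances, and $M$ determines $r_i=\sigma_i^2/h(\sigma_i)$.

Choose coordinates in which $d$ of the $a_i$ form the standard basis. We have $\Psi\ge0$ and, since $h\to2$, also $\Psi(y)\ge\frac32\log(1+y)-O(1)$. By Hadamard's inequality, $\mathcal F(S)\ge\frac32\log\det(I+S)-\log\det S-O(1)$. This tends to infinity when an eigenvalue of $S$ tends to $0$ or $\infty$. So a minimizer exists.

Given two critical points, choose coordinates in which they are $I$ and $e^X$, with $X$ diagonal. Each $y_i(t)=\log(a_i^\top e^{tX}a_i)$ is convex, and $y\mapsto\Psi(e^y)$ is convex and increasing. So $\mathcal F(e^{tX})$ is convex in $t$. Its derivative vanishes at $0$ and $1$, so each $\Psi(e^{y_i(t)})$ is affine on $[0,1]$. That is, $h(e^{y_i(t)/2})\,y_i'(t)$ is constant. At $t=0$ the first factor is $\tau_i\le1$, where $h$ is strictly increasing. If $y_i'(0)\neq0$, the product would strictly increase near $0$. Hence $y_i$ is constant, which means $Xa_i=0$. The $a_i$ span $\R^d$, so $X=0$.
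\end{proof}

We turn to the lower bound. Let $F$ be the distribution function of $f$. In the interior of the support, define
\[ w=\frac fF+\frac f{1-F}. \]
For uniform noise, $1/w(\xi)$ is comparable to the distance from $\xi$ to the nearer endpoint.

\begin{lemma}\label{lem:genie}
Let $W=\sum_iw(\xi_i)^2a_ia_i^\top$. Then $\Err(b)\ge c\,\E\,b^\top W^{-1}b$. Also,
\begin{equation}\label{eq:hardy}
\E\min\{1,t^2w(\xi)^2\}\le256\,h(t)\qquad\text{for all }t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $F$ and $1-F$ are log-concave, $f/F$ is nonincreasing and $f/(1-F)$ is nondecreasing. Differentiating their logarithms gives $-f/(1-F)\le f'/f\le f/F$ almost everywhere. As $w=f/(F(1-F))$, it follows that
\[ |f'/f|\le w,\qquad |w'/w|\le w . \]
Let $\ell=\log(F/(1-F))$. Then $\ell'=w$, and $\ell(\xi)$ has the standard logistic law. On each window $\{|\ell-j|\le1\}$, both $w$ and the logistic density vary by a factor of at most $e^2$.

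Let $\chi(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\chi(s)=0$ otherwise. Then $\sum_{j\in\mathbb Z}\chi(s-j)^2=1$. Draw $J$ with $\Pr[J=j\mid\xi]=\chi(\ell(\xi)-j)^2$. We have $p_j:=\Pr[J=j]\ge c\Pr[|\ell(\xi)-j|\le1]$. Given $J=j$, the square root of the density of $\xi$ is $\sqrt f\,\chi(\ell-j)/\sqrt{p_j}$. This function is Lipschitz and vanishes outside the window. Its derivative is at most $Cw\sqrt{f/p_j}$ in absolute value. So the conditional Fisher information $I(j)$ is at most $C$ times the maximum of $w^2$ on the window. Hence $I(J)\le Cw(\xi)^2$ almost surely.

Draw such a $J_i$ independently for each $i$, and give all of them to the estimator. They are independent of $\theta$, and the errors remain independent given them. Apply Theorem~\ref{thm:vt} conditionally, take expectations, and let $L\to\infty$. This proves the first assertion.

For \eqref{eq:hardy}, put $\Delta(x)=\big(1-\sqrt{f(x-t)/f(x)}\big)_+$. Then $\E\Delta(\xi)^2\le h(t)$ and $f(x)-f(x-t)\le2\Delta(x)f(x)$. By concavity of $\log F$,
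\[ 1-e^{-tf(x)/F(x)}\le1-\frac{F(x-t)}{F(x)}\le\frac2{F(x)}\int_{-\infty}^x\Delta f . \]
Hardy's inequality in the variable $F(x)$ bounds the mean square of the right side by $16h(t)$. Since $\min\{1,y\}\le2(1-e^{-y})$, we get $\E\min\{1,tf/F\}^2\le64h(t)$. The same holds for $f/(1-F)$ by reflection, and \eqref{eq:hardy} follows.
\end{proof}

The conductances $w(\xi_i)^2$ may have infinite mean, so Jensen's inequality says nothing about $\E W^{-1}$. Nor can we contract the stiff edges: in $K_{2,k}$, contracting each edge with constant probability typically merges the hubs. The next lemma treats all degrees of stiffness at once.

\begin{lemma}\label{lem:project}
Let unit vectors $z_i\in\R^d$ and weights $\tau_i\in(0,1]$ satisfy $\sum_i\tau_iz_iz_i^\top=I$. Let $\kappa\ge1$ and $1\le\alpha<2$. Suppose that independent positive variables $\lambda_i$ satisfy
\[ \E\min\{1,x^2\lambda_i^2\}\le\kappa x^\alpha\tau_i\qquad(0<x\le1). \]
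Then $W=\sum_i\lambda_i^2z_iz_i^\top$ satisfies
\[ \E\,b^\top W^{-1}b\ge\frac{c\,|b|^2}{\kappa^3\Lambda},\qquad\text{where}\quad\Lambda=1+\int_{1/(2d)}^1t^{1-2/\alpha}\,dt . \]
\end{lemma}

\begin{proof}
Take a Poisson process of points $(t,i)\in(0,\infty)\times[m]$ with intensity $\tau_i\,dt$. Let $t_i$ be the first time with mark $i$. For $t\le1$, the hypothesis with $x=t^{1/\alpha}/(2\kappa)$ gives
\[ \Pr[\lambda_i>2\kappa t^{-1/\alpha}]\le\tau_it/2\le1-e^{-\tau_it}=\Pr[t_i\le t]. \]
By the quantile coupling, we may take $\lambda_i$ to be a function of $t_i$ with $\lambda_i\le2\kappa\min\{t_i,1\}^{-1/\alpha}$.

Let $Q_i=I-z_iz_i^\top$. Let $\Pi_{s,t}$ be the product of the $Q_i$ over the points with times in $(s,t]$, with smaller times on the left. It is a contraction. The number of these points is Poisson with mean $d(t-s)$. Their marks are independent, and the mean of $Q_i$ over a random mark is $(1-1/d)I$. Therefore $\E\Pi_{s,t}=e^{-(t-s)}I$. For every fixed vector $y$ we obtain
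\begin{equation}\label{eq:move}
\E|(\Pi_{s,t}-I)y|^2\le2|y|^2-2\ip y{\E\Pi_{s,t}\,y}\le2t|y|^2 .
\end{equation}

Put $s=1/(2d)$. Let $X=\Pi_{s,1}b$ if there is no point in $(0,s]$, and let $X=0$ otherwise. Then $|X|\le|b|$ and $\E\ip bX\ge e^{-3/2}|b|^2$. By Cauchy--Schwarz,
\[ (\E\ip bX)^2\le\E[b^\top W^{-1}b]\cdot\E\sum_i\lambda_i^2\ip{z_i}X^2 . \]
It remains to bound the last expectation by $C\kappa^3\Lambda|b|^2$.

First consider the indices with $t_i>1$. For them $\lambda_i^2\le4\kappa^2\min\{1,\lambda_i^2\}$. Also $\Pr[t_i>1]\ge1/e$. So, given the points in $(0,1]$, the mean of $\lambda_i^2\mathbf 1_{t_i>1}$ is at most $4e\kappa^3\tau_i$. Those points determine $X$. These indices therefore contribute at most $4e\kappa^3|b|^2$.

Indices with $t_i\le s$ contribute nothing. For the rest, we sum over all points in $(s,1]$ and use the Mecke formula for Poisson processes. Their contribution is at most
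\begin{equation}\label{eq:mecke}
4\kappa^2\int_s^1t^{-2/\alpha}\sum_i\tau_i\,\E\ip{z_i}{PQ_iy}^2\,dt,
\end{equation}
where $P=\Pi_{s,t}$ and $y=\Pi_{t,1}b$ are independent. Since $\ip{z_i}{Q_iy}=0$,
\[ \ip{z_i}{PQ_iy}=\ip{z_i}{(P-I)y}-\ip{z_i}{(P-I)z_i}\ip{z_i}y . \]
Square each of the two terms, multiply by $\tau_i$, and sum over $i$. By \eqref{eq:move} and $\sum_i\tau_iz_iz_i^\top=I$, each sum has mean at most $2t|b|^2$. So the sum in \eqref{eq:mecke} is at most $8t|b|^2$, and \eqref{eq:mecke} is at most $32\kappa^2\Lambda|b|^2$.
\end{proof}

The next lemma chooses the smoothing for the upper bound. Below, $N$ is an independent standard Gaussian.

\begin{lemma}\label{lem:smooth}
Suppose that $\E\xi=0$ and $\Var\,\xi=1$. Let $K\ge1$, $\sigma>0$ and $\tau=h(\sigma)\le1$. There is $\epsilon\in(0,CK]$ such that the density $e^{-\varphi}$ of $\xi'=\xi+\epsilon N$ satisfies
\[ \E\exp\big(-K^2\sigma^2\varphi''(\xi')\big)\le e^{-c_0K\tau}, \]
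where $c_0>0$ is universal.
\end{lemma}

\begin{proof}
For any $\epsilon>0$ the function $\varphi$ is smooth and convex. Differentiation gives
\[ \varphi''(y)=\epsilon^{-2}-\epsilon^{-4}\,\Var(\xi\mid\xi'=y). \]
Also, $\E\varphi''(\xi')$ is the Fisher information $I_\epsilon$ of $\xi'$. Write $Z=K^2\sigma^2\varphi''(\xi')$ and $k=K\tau$.

\emph{Case $k\le1$.} Take $\epsilon=K\sigma$, which is at most $8K$ by Claim~\ref{cl:h}(d). We first show that
\begin{equation}\label{eq:fisher}
\epsilon^2I_\epsilon\ge c\,h(\epsilon).
\end{equation}
If $h(\epsilon)>1/25$, then $\epsilon>1/50$, and \eqref{eq:fisher} follows from $I_\epsilon\ge1/\Var\,\xi'=1/(1+\epsilon^2)$. Suppose instead that $h(\epsilon)\le1/25$. By convexity and Claim~\ref{cl:h}(a), the squared Hellinger distance between $\xi$ and $\xi'$ is at most $\E h(\epsilon|N|)\le4h(\epsilon)$. The squared distance between $\xi'$ and $\xi'+t$ is at most $t^2I_\epsilon/4$. With $t=50\epsilon$, the triangle inequality and Claim~\ref{cl:h}(b) give
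\[ 25\epsilon\sqrt{I_\epsilon}\ge\sqrt{h(50\epsilon)}-4\sqrt{h(\epsilon)}\ge\sqrt{h(\epsilon)} . \]
This proves \eqref{eq:fisher}. Now $0\le Z\le1$, and $\E Z=\epsilon^2I_\epsilon\ge c\,h(K\sigma)\ge ck/2$ by Claim~\ref{cl:h}(b). The bound $\E e^{-Z}\le1-\E Z/2$ finishes this case.

\emph{Case $k>1$.} Take $\epsilon^2=C_0k$, with $C_0$ a large constant. Suppose that $|y|\le\epsilon^2/2$. The density of $\xi$ given $\xi'=y$ is proportional to $f(x)\exp(xy/\epsilon^2-x^2/(2\epsilon^2))$. By Jensen's inequality, the integral of this expression is at least $e^{-1/2}$. By Theorem~\ref{thm:lc},
\[ \Var(\xi\mid\xi'=y)\le e^{1/2}\,\E[\xi^2e^{|\xi|/2}]\le C\le\epsilon^2/2 . \]
Since $\sigma\ge\tau/2$, we get $Z\ge k/(8C_0)$ whenever $|\xi'|\le\epsilon^2/2$. That event fails with probability at most $e^{1-\epsilon^2/4}+2e^{-\epsilon^2/32}\le e^{-k}<1/2$. With $q=e^{-k/(8C_0)}$, it follows that $\E e^{-Z}\le\min\{2q,(1+q)/2\}\le q^{1/3}$.
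\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:exist} gives $r$. Both $\Err$ and $\rho$ are unchanged by shifting the noise, and they scale in the same way. So we may assume $\E\xi_i=0$, $\Var\,\xi_i=1$ and \eqref{eq:frame}.

\emph{Lower bound.} Put $\lambda_i=\sigma_iw(\xi_i)$. By \eqref{eq:hardy} and Claim~\ref{cl:h}(c), Lemma~\ref{lem:project} applies with $\alpha=1$ and $\kappa=512$. Together with Lemma~\ref{lem:genie}, it gives $\Err(b)\ge c|b|^2/\log(2d)$.

\emph{Upper bound.} Let $K=C_1\log(2m)$, with $C_1$ large. Add to each $Y_i$ the independent Gaussian noise that Lemma~\ref{lem:smooth} provides for $\sigma_i$. Call the result $Y'=A\theta+\xi'$, and let $\xi_i'$ have density $e^{-\varphi_i}$. Define
\[ H(\xi')=\sum_i\varphi_i''(\xi_i')\,a_ia_i^\top . \]
Call $\xi'$ \emph{bad} if $\lambda_{\min}(H(\xi'))\le c_0/(2K)$. By Lemma~\ref{lem:smooth}, Theorem~\ref{thm:tropp} and \eqref{eq:frame},
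\begin{equation}\label{eq:bad}
\Pr[\xi'\text{ is bad}]\le d\,e^{-c_0K/2}.
\end{equation}

On the bad event $H^{-1}$ may be very large, so we add a little curvature before using Theorem~\ref{thm:bl}. Let $\pi$ be the normalized likelihood of $Y'$, let $\bar\eta$ be its mean, and let $L=\E_\pi|\eta-\bar\eta|^2$. Define $\tilde\pi\propto\pi\cdot\exp(-|\eta-\bar\eta|^2/(2L))$. By Jensen's inequality, $\tilde\pi\le\sqrt e\,\pi$. By Theorem~\ref{thm:lc}, the density of $\ip b\eta$ under $\tilde\pi$ is then at most $(e/\Var_\pi\ip b\eta)^{1/2}$. A density bounded by $B$ has variance at least $1/(12B^2)$. Theorem~\ref{thm:bl}, applied to $\tilde\pi$, therefore gives
\[ \Var_\pi\ip b\eta\le12e\,\Var_{\tilde\pi}\ip b\eta\le12e^{3/2}\,\E_\pi\,b^\top\big(H(Y'-A\eta)+I/L\big)^{-1}b . \]
Take expectations and use Claim~\ref{cl:resample} and Cauchy--Schwarz. We obtain
\begin{equation}\label{eq:risk}
\E\ip b{\bar\eta-\theta}^2\le C|b|^2\Big(K+\sqrt{\E L^2\cdot\Pr[\xi'\text{ is bad}]}\Big).
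\end{equation}

A crude bound on $L$ suffices. For a unit vector $y$, Claim~\ref{cl:h}(d) gives
\[ 1=\sum_i\tau_i\ip{z_i}y^2\le2\sum_i|\ip{a_i}y|\le2\sqrt m\,|Ay| . \]
So the least squares estimate $\eta_0$ from $Y'$ satisfies $|\eta-\eta_0|\le2\sqrt m\,|Y'-A\eta|$ for all $\eta$. Since $L\le\E_\pi|\eta-\eta_0|^2$, Claim~\ref{cl:resample} yields $\E L^2\le16m^2\,\E|\xi'|^4\le Cm^4K^4$. By \eqref{eq:bad} and $d\le m$, the right side of \eqref{eq:risk} is at most $C\log(2m)|b|^2$ when $C_1$ is large.

Averaging $\bar\eta$ over the added noise gives an equivariant estimator that is at least as accurate. By Claim~\ref{cl:resample}, Algorithm~\ref{alg:mean} attains the same bound.
\end{proof}

\spara{Bounded errors.} From now on $f=f_\alpha$, and constants may depend on $\alpha$. We have
\begin{equation}\label{eq:power}
c\,t^\alpha\le h(t)\le C\,t^\alpha\qquad(0<t\le2).
\end{equation}
Indeed, the shifted density vanishes on $(-1,-1+t)$, which gives the lower bound. The points within $2t$ of an endpoint contribute $O(t^\alpha)$, and the others contribute $O(t^2\int_t^\infty s^{\alpha-3}ds)=O(t^\alpha)$. For $\alpha=1$ we have exactly $h(t)=t$ on this range. Since $h(\sigma_i)\le1$, every $\sigma_i$ lies in the range. In particular, $r_i=\tau_i=\sigma_i$ when $\alpha=1$.

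Put $\beta=1-\alpha/2$. For $P\succ0$ define
\[ \Phi(P)=\sum_i(a_i^\top P^{-1}a_i)^{-\beta}\,a_ia_i^\top . \]
By \eqref{eq:power}, $M\preceq C\Phi(M)$. When $\alpha=1$ we have $M=\Phi(M)$. The next claim is the usual contraction argument for Lewis weights \cite{CP}.

\begin{claim}\label{cl:compare}
Let $P,Q\succ0$. If $\Phi(P)\preceq\kappa_1P$ and $Q\preceq\kappa_2\Phi(Q)$, then $Q\preceq(\kappa_1\kappa_2)^{2/\alpha}P$.
\end{claim}

\begin{proof}
The map $\Phi$ is monotone and homogeneous of degree $\beta$. Let $t$ be the least number with $Q\preceq tP$. Then $Q\preceq\kappa_2\Phi(tP)\preceq\kappa_1\kappa_2t^\beta P$. Hence $t^{1-\beta}\le\kappa_1\kappa_2$.
\end{proof}

For uniform noise we use an exact identity. Let $\psi(y)=2\lfloor(y+1)/2\rfloor$ be the even integer nearest to $y$. For fixed $x$, the variable $\psi(x+\xi)/2$ is the randomized rounding of $x/2$. Thus
\begin{equation}\label{eq:round}
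\E\psi(x+\xi)=x,\qquad\Var\,\psi(x+\xi)\le2|x| .
\end{equation}
So a good independent guess $p$ of $\ip{a_i}\theta$ turns $Y_i$ into the much more precise answer $p+\psi(Y_i-p)$. A bad guess causes no bias. Algorithm~\ref{alg:split} obtains the guesses recursively. We use it only in the analysis: it is equivariant, so Algorithm~\ref{alg:mean} does at least as well.

\begin{algorithm}[h]
\caption{\label{alg:split}Split-and-Round$(\mathcal S)$}
\begin{algorithmic}
\REQUIRE A set $\mathcal S$ of rows that spans $\R^d$
\STATE Compute the self-consistent $M$ and $\sigma_i$ for $\mathcal S$
\STATE $S_0\leftarrow\{i\in\mathcal S:\sigma_i>1/40\}$, and $Z_i\leftarrow Y_i$ for $i\in S_0$
\STATE Split $\mathcal S\setminus S_0$ into $S_1,S_2$ with $\sum_{i\in S_j}a_ia_i^\top/\sigma_i\preceq\frac34M$ for $j=1,2$
\FOR{each $j\in\{1,2\}$ with $S_j\neq\emptyset$}
\STATE $\theta_j\leftarrow$ Split-and-Round$(\mathcal S\setminus S_j)$
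\STATE $Z_i\leftarrow\ip{a_i}{\theta_j}+\psi(Y_i-\ip{a_i}{\theta_j})$ for $i\in S_j$
\ENDFOR
\RETURN $\tilde\theta=M^{-1}\sum_{i\in\mathcal S}a_iZ_i/\sigma_i$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:uniform}
For $\alpha=1$, Algorithm~\ref{alg:split} is well defined, and $\E\ip b{\tilde\theta-\theta}^2\le256\,b^\top M^{-1}b$ for all $b$ and $\theta$.
\end{lemma}

\begin{proof}
The vector $M^{-1/2}a_i/\sqrt{\sigma_i}$ has squared length $\sigma_i$, and $(2^{-1/2}+40^{-1/2})^2<3/4$. So the split exists by Theorem~\ref{thm:mss}. It does not depend on the answers. We use induction on the number of rows.

Suppose $S_j\ne\emptyset$, and let $\Phi_j$ be the map $\Phi$ for the smaller set $\mathcal S\setminus S_j$. Then $\Phi_j(M)\succeq M/4$, so this set spans $\R^d$. By Claim~\ref{cl:compare}, its self-consistent matrix $M_j$ satisfies $M\preceq16M_j$. The induction hypothesis gives
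\[ \E\ip{a_i}{\theta_j-\theta}^2\le256\cdot16\,\sigma_i^2=(64\sigma_i)^2 . \]
Let $\zeta_i=Z_i-\ip{a_i}\theta$. Condition on the noise outside $S_j$, which determines $\theta_j$. By \eqref{eq:round}, the $\zeta_i$ with $i\in S_j$ are then independent with mean zero. Removing the conditioning, $\E\zeta_i^2\le128\sigma_i$. For $i\in S_0$ we also have $\E\zeta_i^2=1/3\le128\sigma_i$.

The same conditioning shows that the $\zeta_i$ are orthogonal within $S_0\cup S_1$, and also within $S_2$. Now $\ip b{\tilde\theta-\theta}=\sum_i\omega_i\zeta_i$, where $\omega_i=b^\top M^{-1}a_i/\sigma_i$. Splitting this sum into the two groups gives
\[ \E\ip b{\tilde\theta-\theta}^2\le2\sum_i\omega_i^2\,\E\zeta_i^2\le256\sum_i\omega_i^2\sigma_i=256\,b^\top M^{-1}b . \]
When $\mathcal S=S_0$ the induction hypothesis is not used, which covers the base case.
\end{proof}

\begin{lemma}\label{lem:beta}
For $1<\alpha<2$ we have $\Err(b)\le C\,b^\top M^{-1}b$.
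\end{lemma}

\begin{proof}
Let $s_i=1-\xi_i^2$ and $D_i=s_i^{-2}\ge1$. Put $H=\sum_iD_ia_ia_i^\top$ and $\Gamma=\E H^{-1}$. We have $(-\log f_\alpha)''(\xi_i)\ge2(\alpha-1)D_i$. So Theorem~\ref{thm:bl} and Claim~\ref{cl:resample} give $\Err(b)\le C\,b^\top\Gamma b$. By Claim~\ref{cl:compare}, it suffices to prove $\Phi(\Gamma^{-1})\preceq C\Gamma^{-1}$.

Fix $i$, and let $H_0$ be $H$ with $D_i$ replaced by $1$. Define $\gamma\ge0$ by $a_i^\top H_0^{-1}a_i=1/(1+\gamma)$, and put $B=(1+\gamma)\,b^\top H_0^{-1}a_i$. The pair $(\gamma,B)$ is independent of $D_i$. By the Sherman--Morrison formula,
\[ a_i^\top H^{-1}a_i=\frac1{D_i+\gamma},\qquad b^\top H^{-1}a_i=\frac B{D_i+\gamma}. \]
Let $\mu_1$ and $\mu_2$ be the means, over $D_i$ alone, of $1/(D_i+\gamma)$ and $D_i/(D_i+\gamma)^2$. Put $x=(1+\gamma)^{-1/2}$. From $1+\gamma\le D_i+\gamma\le D_i(1+\gamma)$ we get $cx^2\le\mu_1\le x^2$. The event $x/2\le s_i\le x$ has probability at least $cx^\alpha$, and on it $D_i/(D_i+\gamma)^2\ge x^2/25$. Hence $\mu_2\ge cx^{2+\alpha}$, and $\mu_1^2/\mu_2\le C\mu_1^\beta$. By Cauchy--Schwarz and Jensen,
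\[ (b^\top\Gamma a_i)^2=(\E B\mu_1)^2\le C\,\E[B^2\mu_2]\,(\E\mu_1)^\beta=C\,\E\big[D_i(b^\top H^{-1}a_i)^2\big]\,(a_i^\top\Gamma a_i)^\beta . \]
Divide by the last factor and sum over $i$. This gives
\[ b^\top\Gamma\,\Phi(\Gamma^{-1})\,\Gamma b\le C\,\E[b^\top H^{-1}HH^{-1}b]=C\,b^\top\Gamma b . \]
Since $b$ is arbitrary, $\Phi(\Gamma^{-1})\preceq C\Gamma^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Lemmas~\ref{lem:uniform} and~\ref{lem:beta} give the upper bounds. For the lower bound in (ii), take $\lambda_i=\sigma_iw(\xi_i)$ again. By \eqref{eq:hardy} and \eqref{eq:power}, Lemma~\ref{lem:project} applies with exponent $\alpha$. Since $\alpha>1$, the quantity $\Lambda$ is bounded independently of $d$. Lemma~\ref{lem:genie} completes (ii).

Finally, let $\alpha=1$ and let $u,v$ be the hubs of $K_{2,k}$. By uniqueness and symmetry, all resistances equal $d/m=(k+1)/(2k)$. So $\rho(u,v)=(k+1)/k^2$. The sums along the $k$ paths are independent measurements of $g(u)-g(v)$, with errors $x_j$ of density $(2-|x|)/4$. Put $s_j=2-|x_j|$, which has density $s/2$ on $(0,2)$. Theorem~\ref{thm:bl} and Claim~\ref{cl:resample} give
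\[ \Err(u,v)\le\E\Big(\sum_js_j^{-2}\Big)^{-1}. \]
The variables $\min\{s_j^{-2},\sqrt k\}$ have mean at least $\frac18\log k$. By the Chernoff bound, the sum is at least $\frac1{16}k\log k$, except with probability $e^{-\Omega(\sqrt k)}$. It is always at least $k/4$. Hence $\Err(u,v)=O(1/(k\log k))$.
\end{proof}

\spara{A planar example.} The gain over least squares does not require dense subgraphs. Take vertices $x_1,\dots,x_k$. Join each $x_j$ to $u$ by $k^2$ paths of length two, and to $v$ by one edge. The graph is planar, $n=\Theta(k^3)$, and $R(u,v)\ge1/k$.

Let the noise be uniform. Give the edges at $v$ resistance $4/k$ and all other edges resistance $1$, and let $Q$ be the corresponding matrix. The effective resistance is then at most $6/k^2$ between $u$ and $v$, at most $8/k^2$ across each edge at $v$, and at most $1$ across every other edge. So $Q\preceq\Phi(Q)$, and Claim~\ref{cl:compare} gives $\rho(u,v)\le6/k^2$. By Theorem~\ref{thm:bounded}, least squares loses a factor $\Omega(n^{1/3})$.

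\section{Related Work}\label{sec:related}

Work on the models of \cite{MT} has mostly concerned finite alphabets. Larsen, Mitzenmacher and Tsourakakis \cite{LMT} study the query complexity of recovering labels modulo $k$. Chen, Suh and Goldsmith \cite{CSG} relate exact recovery on general graphs to minimum cuts and Hellinger divergence. Abbe and Boix-Adser\`a \cite{AB} bound the information about one relative sign by a percolation probability. For real labels, effective resistance appears in the work of Karp et al.\ \cite{KEES} and of Barooah and Hespanha \cite{BH} on linear estimators. Boumal et al.\ \cite{BSAB} prove Cram\'er--Rao bounds for rotations under smooth noise.

Estimation without finite Fisher information is classical in fixed dimension \cite{LC,IH,Smith}. This includes the logarithmic gain for triangular noise that underlies our $K_{2,k}$ example. Gupta et al.\ \cite{GLPV} use Gaussian smoothing to obtain finite-sample bounds for a location parameter. Scalar fixed-point equations involving smoothed Fisher information arise for Gaussian designs \cite{BBEY}. For uniform noise, Rangan and Goyal \cite{RG}, Powell and Whitehouse \cite{PW}, and Yi and Neykov \cite{YN} obtain rates faster than least squares under assumptions on the design. The last paper also gives a minimax lower bound. We know of no earlier bounds that match up to logarithms for every design and every linear functional, even for uniform noise on graphs.

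When $h(t)=t^\alpha$, the $\tau_i$ are the $\ell_\alpha$ Lewis weights \cite{Lewis,CP}. Jambulapati, Lee, Liu and Sidford \cite{JLLS} use fixed points of the same form, with general losses, for sparsification. What is new here is that the Hellinger version of this equation governs minimax risk.

Several of our tools have precedents. Adapting a deformation to nearly tight constraints is used for random surfaces by Mi\l o\'s and Peled \cite{MP}, and random conductances enter the variance bounds of Magazinov and Peled \cite{MaP}. The projections in Lemma~\ref{lem:project} are those of the randomized Kaczmarz method \cite{SV}. Identity \eqref{eq:round} is the familiar unbiasedness of dithered rounding, and exchanging the roles of two halves of a sample appears in Schick \cite{Schick}.

\section{Conclusion}\label{sec:concl}

Under log-concave noise, one equation per edge determines, up to logarithmic factors, how well each label difference can be predicted. For the errors $f_\alpha$ with $1<\alpha<2$, it does so up to constants.

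Three questions remain. We do not know whether the upper bound of Theorem~\ref{thm:main} needs its logarithm for any noise law. We do not know whether the expected resistance in Lemma~\ref{lem:genie} is always within a universal constant of $\Err$. Finally, our lower bounds do not cover integer labels, where rounding can remove errors entirely.

\begin{thebibliography}{99}\small
\bibitem{AB} E. Abbe, E. Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{BH} P. Barooah, J. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{BBEY} D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. \emph{PNAS}, 2013.
\bibitem{BSAB} N. Boumal, A. Singer, P.-A. Absil, V. Blondel. Cram\'er--Rao bounds for synchronization of rotations. \emph{Inf. Inference}, 2014.
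\bibitem{BL} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{CSG} Y. Chen, C. Suh, A. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{CP} M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem{GL} R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{GLPV} S. Gupta, J. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. \emph{NeurIPS}, 2022.
\bibitem{IH} I. Ibragimov, R. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying generalized linear models. \emph{STOC}, 2024.
\bibitem{KEES} R. Karp, J. Elson, D. Estrin, S. Shenker. Optimal and global time synchronization in sensornets. Technical report, 2003.
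\bibitem{LMT} K. G. Larsen, M. Mitzenmacher, C. Tsourakakis. Optimal learning of joint alignments with a faulty oracle. \emph{ISIT}, 2020.
\bibitem{LC} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1973.
\bibitem{Lewis} D. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.
\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\bibitem{MaP} A. Magazinov, R. Peled. Concentration inequalities for log-concave distributions with applications to random surface fluctuations. \emph{Ann. Probab.}, 2022.
\bibitem{MSS} A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. Math.}, 2015.
\bibitem{MP} P. Mi\l o\'s, R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. \emph{Comm. Math. Phys.}, 2015.
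\bibitem{MT} M. Mitzenmacher, C. Tsourakakis. Predicting signed edges with $O(n^{1+o(1)}\log n)$ queries. arXiv:1609.00750, 2016.
\bibitem{PW} A. Powell, J. T. Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. \emph{Found. Comput. Math.}, 2016.
\bibitem{RG} S. Rangan, V. Goyal. Recursive consistent estimation with bounded noise. \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{Schick} A. Schick. On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 1986.
\bibitem{Smith} R. L. Smith. Nonregular regression. \emph{Biometrika}, 1994.
\bibitem{SV} T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 2009.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{YN} Y. Yi, M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. \emph{Bernoulli}, 2024.
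\end{thebibliography}

\end{document}
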